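# Steering in the Parabolic Target Space: the Greedy Strategy Is Optimal up to a Sharp Factor $\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parabolic target-space interior-point algorithm may move its target anywhere in an $(n+1)$-dimensional set, but the recent algorithms move it greedily along one ray. We ask how many steps this loses, on a given problem, against the best possible targets and search directions. For every monotone linear complementarity problem, the loss is at most a factor $O(\sqrt n)$, independently of the data, the starting point and the accuracy. The universal tangent and auto-corrector algorithms attain this bound up to an additive logarithmic term. The factor is sharp: on some linear programs two steered steps reach the exact solution, while every greedy method needs $\Omega(\sqrt n)$ steps to halve the gap. As a consequence, no choice of targets and straight steps makes parabolic target-following strongly polynomial, or superlinearly convergent without strict complementarity.

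## 1 Introduction

Monotone linear complementarity problems (LCPs) include linear programming (LP) and convex quadratic programming [5]. Interior-point algorithms (IPAs) solve them in polynomial time [11], usually by following the central path. Nesterov and Todd [16] showed that the primal-dual central path is, up to a factor $\sqrt2$, a shortest curve in the barrier metric. This settles the choice of path for short-step methods.

For long steps, one counts the segments of a polygonal curve. Allamigeon et al. [1] constructed LP problems on which every such curve in the wide neighbourhood of the central path has exponentially many segments, and [3] extended this to all self-concordant barriers. The algorithm of [2] is within a factor $O(n^{1.5}\ln n)$ of the best curve in the wide neighbourhood. Dadush et al. [6] obtained a constant factor for the Euclidean neighbourhood. All these results concern LP, and curves which stay near one fixed path.

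The parabolic target space (PTS) of Nesterov [14] has no such restriction. Every strictly feasible point is the exact centre of some target, so a PTS method may travel through the whole feasible region. The approach has been developed for LP [8, 15], weighted LCPs [9] and multiconic problems [10]. For monotone LCPs, E.-Nagy, Illés, Nesterov and Rigó [7] compared two predictor directions. Both follow the *greedy strategy*, which shrinks the target along the ray to the origin.

In this paper, we compare this strategy with all others, including those which know the solution in advance. We prove that steering the target saves at most a factor $O(\sqrt n)$ on every instance (Theorem 4.4). We derive a corresponding bound for the two unmodified algorithms of [7] (Theorem 4.6), and show that the factor $\sqrt n$ is attained (Theorem 5.1). Finally, we extend the negative results of [1] and of Monteiro and Wright [13] to arbitrary targets and directions (Section 6). To our knowledge, no instance-wise comparison of long-step target strategies was known.

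The proofs use the classical fact that the interior of a paraboloid is a model of hyperbolic space. In that space a segment runs close to any geodesic on which it has a long projection [4]. We attach a hyperbolic distance to each residual as well, and compare these distances through a superadditive quantity, the *defect*. It plays the role that polarization plays in [2], and our counting argument is a discrete relative of the curvature integral of [17].

We write $N=n+1$ and denote by $\mathbf e$ the all-one vector of the appropriate size. Products, roots and inequalities of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We use the functions
$$\psi(k)=k-1-\ln k,\qquad \omega_*(t)=-t-\ln(1-t).$$

## 2 Parabolic target space

We study the problem
$$-Mx+s=q,\qquad x,s\ge0,\qquad xs=0,\tag{LCP}$$
where $M\in\mathbb R^{n\times n}$ is positive semidefinite. Thus $|y|_M=(y^\top My)^{1/2}$ is a Euclidean seminorm. We assume that $\mathcal F^+=\{(x,s)>0:\ s=Mx+q\}$ is nonempty.

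A *target* is a vector $w=(v_0,v)\in\mathbb R^{1+n}$ with $v_0>\|v\|^2$. For $z=(x,s,w)$, put
$$r_0(z)=v_0-x^\top s,\qquad r_i(z)=x_is_i-v_i^2\quad(1\le i\le n),\qquad \rho(w)=\frac{v_0-\|v\|^2}{N}.$$
The residuals $r_0,\dots,r_n$ have mean $\rho$. On the convex set $\mathcal F_z^+=\{z:(x,s)\in\mathcal F^+,\ r(z)>0\}$, define
$$\Psi(z)=-\sum_{i=0}^n\ln\frac{r_i(z)}{\rho(w)}=\sum_{i=0}^n\psi\Big(\frac{r_i(z)}{\rho(w)}\Big),\qquad \mathcal N_\Psi(T)=\{z\in\mathcal F_z^+:\Psi(z)\le T\}.$$

Each target has a unique *centre* $z(w)$, at which $r=\rho\mathbf e$ [7, Theorem 2.1]. By the implicit function theorem, it depends continuously on $w$. Each $(x,s)\in\mathcal F^+$ is the centre of a target: take $\rho=\min_i x_is_i$, $v=\sqrt{xs-\rho\mathbf e}$ and $v_0=x^\top s+\rho$. We start from a centre $z^{(0)}=z(w^{(0)})$ and fix an accuracy $0<\varepsilon\le v_0^{(0)}/2$.

We use the radius $\tau=\omega_*(2/3)=\ln3-\frac23$ of [7, Theorem 4.13]. Since $\psi(1/3)=\tau<\psi(3)$ and $\psi''\ge1/9$ on $(0,3]$,
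$$z\in\mathcal N_\Psi(\tau)\quad\Longrightarrow\quad \tfrac13\le r_i/\rho\le3\quad\text{and}\quad\|r/\rho-\mathbf e\|^2\le18\,\Psi(z).\tag{1}$$
In the other direction, by [7, Lemma 4.3],
$$\Phi(y):=-\sum_i\ln(1+y_i)\le\omega_*(\|y\|)\qquad\text{if }\mathbf e^\top y=0,\ \|y\|<1.\tag{2}$$

**The algorithms of [7].** Each main iteration starts at a point satisfying
$$\|r(z)-\rho(w)\mathbf e\|\le\rho(w)/3.\tag{3}$$
The predictor direction solves
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=\frac{v_0}{N}\mathbf e-2p-\chi(xs-p),\qquad p=v^2+\rho\mathbf e.\tag{4}$$
Here $\chi=0$ gives the universal tangent direction (UTD) IPA, and $\chi=1$ gives the auto-corrector (AC) IPA. The step length $\alpha_p$ is the largest $\alpha$ for which $z(\alpha)=(x+\alpha\Delta x,s+\alpha\Delta s,(1-\alpha)w)$ lies in $\mathcal N_\Psi(\tau)$. If such $\alpha$ come arbitrarily close to $1$, the problem is solved.

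Then $O(1)$ corrector steps with a fixed target restore (3) [7, Lemma 4.2 and proof of Lemma 4.5]. The algorithm stops when $v_0\le\varepsilon$. We denote the number of main iterations of either variant by $I(\varepsilon)$.

By [7, Lemma 4.6], the vector $D(\alpha)=r(z(\alpha))-\rho((1-\alpha)w)\mathbf e$ satisfies
$$D(\alpha)=(1-\chi\alpha)D(0)+\alpha^2g,\qquad g_0=\|v\|^2/N-|\Delta x|_M^2,\tag{5}$$
where $g$ does not depend on $\alpha$.

**Arbitrary strategies.** A *$T$-path* is a polygonal curve contained in $\mathcal N_\Psi(T)$. Its directions and targets are unrestricted, and $v_0$ may increase along it. It is *greedy* if its targets lie in $\{\theta w^{(0)}:0<\theta\le1\}$. Among paths from $z^{(0)}$ to a point with $v_0\le\varepsilon$, let

- $K^*_T(\varepsilon)$ be the least number of segments of a $T$-path, where $T>0$;
- $K^{\rm gr}(\varepsilon)$ be the least number of segments of a greedy $\tau$-path.

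Every method whose straight steps stay in $\mathcal N_\Psi(T)$ needs at least $K_T^*(\varepsilon)$ steps. The two algorithms above fit this model.

**Lemma 2.1.** *We have $K^{\rm gr}(\varepsilon)\le2I(\varepsilon)$.*

*Proof.* For a fixed target, $\Psi$ is convex, so a corrector stage can be replaced by one segment. For the predictor, let $\alpha=\theta\alpha_p$ with $\theta\in[0,1]$, and write $\rho_\alpha=\rho((1-\alpha)w)$. By (5) and the concavity of $\rho$,
$$D(\alpha)=\theta^2D(\alpha_p)+(1-\theta)(1+\theta-\chi\alpha)D(0),\qquad \rho_\alpha\ge\theta\rho_{\alpha_p}+(1-\theta)\rho_0 .$$
Hence $D(\alpha)/\rho_\alpha$ is a convex combination of $0$, $D(\alpha_p)/\rho_{\alpha_p}$ and $2D(0)/\rho_0$. The convex function $\Phi$ is at most $\tau$ at these three points, the last by (2) and (3). So the whole predictor segment lies in $\mathcal N_\Psi(\tau)$. ∎

## 3 Hyperbolic distances and the defect

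For $z,z'\in\mathcal F_z^+$, define the symmetric bi-affine forms
$$r_0(z,z')=\tfrac12(v_0+v_0'-x^\top s'-s^\top x'),\qquad r_i(z,z')=\tfrac12(x_is_i'+x_i's_i)-v_iv_i',$$
$$\rho(w,w')=\frac{v_0+v_0'-2v^\top v'}{2N}=\frac1N\sum_{i=0}^nr_i(z,z').\tag{6}$$
They describe the residuals along a segment:
$$r_i((1-\alpha)z+\alpha z')=(1-\alpha)^2r_i(z)+\alpha^2r_i(z')+2\alpha(1-\alpha)r_i(z,z').\tag{7}$$
The same formula holds for $\rho$. Define $d,d_0,\dots,d_n\ge0$ by
$$\cosh d(w,w')=\frac{\rho(w,w')}{\sqrt{\rho(w)\rho(w')}},\qquad \cosh d_i(z,z')=\frac{r_i(z,z')}{\sqrt{r_i(z)r_i(z')}} .$$

**Lemma 3.1.** *These functions are well defined and satisfy the triangle inequality.*

*Proof.* In the upper half-space model, the hyperbolic distance between $(y,h)$ and $(y',h')$ is
$$\operatorname{arcosh}\frac{h^2+h'^2+\|y-y'\|^2}{2hh'}.$$
Substitution shows that $d$, $d_0$ and $d_i$ ($i\ge1$) are the distances between the images under the respective maps
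$$w\mapsto\big(v,\sqrt{N\rho}\big),\qquad z\mapsto\big(Q^{1/2}x,\sqrt{r_0}\big),\qquad z\mapsto\big(v_i/s_i,\ \sqrt{r_i}/s_i\big),$$
where $Q=(M+M^\top)/2$. For $d_0$ we use $(x-x')^\top(s-s')=|x-x'|_M^2$. ∎

The *defect* of the pair $z,z'$ is
$$E(z,z')=\sum_{i=0}^n\big(d(w,w')-d_i(z,z')\big).$$

**Lemma 3.2.** *We have $E(z,z')\tanh d(w,w')\ge-\frac12(\Psi(z)+\Psi(z'))$. In particular, the defect of two centres is nonnegative.*

*Proof.* Applying the arithmetic-geometric mean inequality to (6) gives
$$\sum_i\ln\cosh d_i\le N\ln\cosh d+\tfrac12(\Psi(z)+\Psi(z')).$$
By the convexity of $\ln\cosh$, the left-hand side is at least $N\ln\cosh d-E\tanh d$. ∎

The next two lemmas show that the defect measures whether a segment fits into the neighbourhood.

**Lemma 3.3.** *If $z,z'$ are centres, then $\Psi\le\min\{1,d(w,w')\}\,E(z,z')$ on $[z,z']$.*

*Proof.* Fix $\alpha\in(0,1)$. Put $a=(1-\alpha)\sqrt{\rho(w)}$, $a'=\alpha\sqrt{\rho(w')}$ and $k=(a^2+a'^2)/(2aa')\ge1$. The function $f(t)=\ln(k+\cosh t)$ is convex. By (7),
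$$\Psi((1-\alpha)z+\alpha z')=\sum_i\big(f(d)-f(d_i)\big)\le f'(d)E .$$
Finally, $E\ge0$ and $f'(d)\le\tanh(d/2)\le\min\{1,d\}$. ∎

**Lemma 3.4.** *If $[z,z']\subset\mathcal N_\Psi(T)$, then $E(z,z')\le41T+40Ne^{-d(w,w')}$.*

*Proof.* Let $\hat z=(1-\alpha)z+\alpha z'$, where $(1-\alpha)\sqrt{\rho(w)}=\alpha\sqrt{\rho(w')}$. Denote the ratios $r_i/\rho$ at $z,z',\hat z$ by $k_i,k_i',m_i$, and put $u_i=\frac12\ln(k_i/k_i')$. By (7),
$$m_i(2+2\cosh d)=k_i+k_i'+2\sqrt{k_ik_i'}\cosh d_i=\sqrt{k_ik_i'}\;e^{d_i+\lambda_i},\tag{8}$$
where
$$\lambda_i=\ln(1+e^{u_i-d_i})+\ln(1+e^{-u_i-d_i}).$$
We use $2+2\cosh d\ge e^d$, take logarithms and sum. Since $\sum_i\ln(k_ik_i')\le0$ and $-\sum_i\ln m_i\le T$, we obtain $E\le T+\sum_i\lambda_i$.

Call an index $i$ regular if $k_i,k_i',m_i\in[\frac12,2]$. Outside this interval $\psi>0.19$, so at most $16T$ indices are irregular. The inequality $|\ln k|\le1+\psi(k)$ gives
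$$\lambda_i\le\ln4+|u_i|\le\ln4+1+\tfrac12(\psi(k_i)+\psi(k_i')).$$
Thus the irregular indices contribute at most $16(\ln4+1)T+T\le40T$ to $\sum_i\lambda_i$.

For a regular index, (8) gives $\frac12e^d\le8e^{d_i}$. Also $2\cosh u_i\le\frac52$. Hence $\lambda_i\le2e^{-d_i}\cosh u_i\le40e^{-d}$. ∎

## 4 Complexity analysis

### 4.1 Projection onto a ray

Fix $b\in\mathbb R^n$. The targets proportional to $(1,b)$ are
$$w_t=\frac{(1,b)}{e^{2t}+\|b\|^2},\qquad t\in\mathbb R.$$
The greedy strategy corresponds to $b=v^{(0)}/v_0^{(0)}$, and the central path to $b=0$.

For any target $w$, put $B(w)=1-2b^\top v+\|b\|^2v_0$ and $h(w)=v-v_0b$. Expanding both sides shows that
$$N\rho(w,w')=\tfrac12\big(v_0B(w')+v_0'B(w)\big)-h(w)^\top h(w').\tag{9}$$
In particular, $v_0B=N\rho+\|h\|^2>0$. So we can define
$$t(w)=\frac12\ln\frac{B(w)}{v_0},\qquad c(w)=\sqrt{\frac{v_0B(w)}{N\rho(w)}}\ \ge1 .$$
On the ray we have $h=0$, $c=1$ and $t(w_t)=t$. Therefore (9) gives
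$$\cosh d(w,w_t)=c(w)\cosh(t(w)-t),\qquad d(w_{t_1},w_{t_2})=|t_1-t_2| .\tag{10}$$

For two general targets, write $c=c(w)$ and $c'=c(w')$. We have $\|h\|^2=N\rho\,(c^2-1)$ and $\sqrt{(c^2-1)(c'^2-1)}\le cc'-1$. So (9) and the Cauchy–Schwarz inequality yield
$$\cosh d(w,w')-1\ge cc'\big(\cosh(t(w)-t(w'))-1\big).\tag{11}$$

Let $z_t=z(w_t)$. For $t_1\le t_2$, write
$$E(t_1,t_2)=E(z_{t_1},z_{t_2}),\qquad W(t_1,t_2)=\min\{1,t_2-t_1\}\,E(t_1,t_2).$$
By (10) and Lemmas 3.1 and 3.2, for $t_1\le t_2\le t_3$,
$$0\le E(t_1,t_2)\le N(t_2-t_1),\qquad E(t_1,t_2)+E(t_2,t_3)\le E(t_1,t_3).\tag{12}$$

The following lemma is the main estimate. An admissible segment, wherever its endpoints lie, forces a small defect on the part of the ray onto which it projects.

**Lemma 4.1.** *Let $[z,z']\subset\mathcal N_\Psi(T)$, $j\ge1$ and $t(w)+j\le t_1\le t_2\le t(w')-j$. Then*
$$E(t_1,t_2)\le45\,(T+Ne^{-2j}).$$

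*Proof.* Put $\ell=t(w')-t(w)\ge2j$ and $d=d(w,w')$. Inequality (11) says that $\sinh(d/2)\ge\sqrt{cc'}\sinh(\ell/2)$. Hence $d\ge2j$, and
$$d\ge\ln(cc')+\ell+2\ln(1-e^{-\ell})\ge\ln(cc')+\ell-3e^{-2j}.$$
By (10) and $\operatorname{arcosh}y\le\ln(2y)$,
$$j\le d(w,w_{t_1})\le\ln c+t_1-t(w)+e^{-2j},$$
$$j\le d(w_{t_2},w')\le\ln c'+t(w')-t_2+e^{-2j}.$$
The terms $\ln c$ and $\ln c'$ cancel when we combine these bounds:
$$d(w,w_{t_1})+d(w_{t_1},w_{t_2})+d(w_{t_2},w')\le d+5e^{-2j}.$$
Multiply this by $N$ and subtract the triangle inequalities for $d_0,\dots,d_n$ along $z,z_{t_1},z_{t_2},z'$. We get
$$E(z,z_{t_1})+E(t_1,t_2)+E(z_{t_2},z')\le E(z,z')+5Ne^{-2j}.$$
By Lemma 3.2, the first and third terms are each at least $-T/(2\tanh1)\ge-T$. Lemma 3.4 completes the proof. ∎

### 4.2 Greedy paths

**Lemma 4.2.** *Let a $T$-path with $K\ge1$ segments join $z$ to $z'$, and let $0<\theta\le1$. Consider a family of subintervals of $[t(w),t(w')+2]$ with disjoint interiors, each satisfying $W\ge\theta$. It has $O((\sqrt n+T)K/\theta)$ members.*

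*Proof.* By (12) and the Cauchy–Schwarz inequality, an interval of length $\ell$ and defect $E$ contains at most
$$\min\big\{E/\theta,\ \sqrt{\ell E/\theta}\big\}\tag{13}$$
members of the family.

Each segment of the path whose final value of $t$ exceeds its initial value defines the interval between these values. These intervals cover $[t(w),t(w')]$. Put $J=\lceil\ln N\rceil$, and divide each of them into cells according to the distance from the nearer endpoint.

- For $j=0,\dots,J-1$, the points at distance between $j$ and $j+1$ form at most two cells of length at most $1$. Each has defect at most $45(T+Ne^{-2j})$, by Lemma 4.1 for $j\ge1$ and by (12) for $j=0$.
- The points at distance at least $J$ form at most one cell. By Lemma 4.1, its defect is at most $45(T+1)$.

By (13), the number of members contained in the cells of one segment is at most
$$\frac{45(T+1)}\theta+2\sum_{j<J}\sqrt{\frac{45(T+Ne^{-2j})}{\theta}}=O\Big(\frac{T+J\sqrt T+\sqrt n}{\theta}\Big).$$
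The additional cell $[t(w'),t(w')+2]$ contains $O(\sqrt{n/\theta})$ members. Every remaining member has an endpoint of a cell in its interior, so there are $O(KJ)$ of them. The result follows from $J\sqrt T\le J^2+T$ and $J^2=O(\sqrt n)$. ∎

**Corollary 4.3.** *Let a $T$-path with $K\ge1$ segments join $z$ to $z'$, and let $t(w)\le t'<t''\le t(w')+2$. Then $z_{t'}$ and $z_{t''}$ are joined by a $\tau$-path with $O((\sqrt n+T)K)$ segments whose targets lie in $[w_{t'},w_{t''}]$.*

*Proof.* Start with $t_0=t'$. Let $t_{k+1}$ be the first $t\in(t_k,t'']$ with $W(t_k,t)=\tau$, or $t''$ if there is none. By Lemma 3.3, the chords $[z_{t_k},z_{t_{k+1}}]$ lie in $\mathcal N_\Psi(\tau)$. Lemma 4.2 with $\theta=\tau$ counts all of them except the last. ∎

**Theorem 4.4.** *For every monotone LCP, starting centre $z^{(0)}$, radius $T>0$ and accuracy $0<\varepsilon\le v_0^{(0)}/2$,*
$$K^{\rm gr}(\varepsilon)=O\big((\sqrt n+T)\,K_T^*(\varepsilon)\big).$$
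*In particular, $K^*_\tau(\varepsilon)\le K^{\rm gr}(\varepsilon)=O(\sqrt n\,K^*_\tau(\varepsilon))$.*

*Proof.* Take $b=v^{(0)}/v_0^{(0)}$. The ray reaches $v_0=\varepsilon$ at $t_\varepsilon=\frac12\ln(1/\varepsilon-\|b\|^2)$. If a target $w'$ has $v_0'\le\varepsilon$, then $\|b\|^2v_0'<\frac12$, and so
$$B(w')\ge\big(1-\|b\|\sqrt{v_0'}\big)^2>e^{-4}.$$
Consequently,
$$t_\varepsilon\le\tfrac12\ln(1/\varepsilon)\le t(w')+2.\tag{14}$$
Apply Corollary 4.3 to an optimal $T$-path, with $t'=t(w^{(0)})$ and $t''=t_\varepsilon$. ∎

### 4.3 Predictor step

The path constructed above joins exact centres. We now show that, over short distances, the directions (4) are as good as its chords.

**Lemma 4.5.** *There is an absolute constant $\eta\in(0,\frac14]$ with the following property. If a predictor step with $\alpha_p<1$ starts from a point satisfying (3) and moves the target from $w_t$ to $w_{t+\ell}$, then $\ell\ge\eta$ or $W(t,t+\ell)\ge\eta^2$.*

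*Proof.* Suppose that $\ell<\eta$ and $W(t,t+\ell)<\eta^2$. Write $\alpha=\alpha_p$, and mark quantities after the step by $+$. Denote the two centres by $\bar z=(\bar x,\bar s,w)$ and $\bar z^+=(\bar x^+,\bar s^+,w^+)$.

We have $1-\alpha\ge e^{-2\ell}$, so $\alpha\le2\eta$. Put $\gamma=\alpha v_0/N$. Since $N\rho=v_0^2e^{2t}$ on the ray,
$$\rho^+=(1-\alpha)^2e^{2\ell}\rho=(1-\alpha)^2\rho+(1-\alpha)\gamma .$$
Therefore
$$\rho^+=(1+O(\eta))\rho,\qquad\gamma=O(\eta\rho),\qquad p^+=(1-\alpha)^2p+(1-\alpha)\gamma\mathbf e.\tag{15}$$

*Step 1: the current point.* A positive diagonal scaling $(x,s)\mapsto(\Lambda x,\Lambda^{-1}s)$ preserves monotonicity, the residuals and system (4). So we may assume $x=s$. Put $f=xs-p$. Then $\|f\|\le\rho/3$ and $p\ge\rho\mathbf e$, which gives $\frac23p\le x^2\le\frac43p$. The inequality $(\bar x-x)^\top(\bar s-s)\ge0$ gives
$$\sum_ix_i\big(\sqrt{\bar x_i}-\sqrt{\bar s_i}\big)^2\le\|x-\sqrt p\|^2\le\rho/9 .$$
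Writing $\bar x_i=\sqrt{p_i}e^{u_i}$ and $\bar s_i=\sqrt{p_i}e^{-u_i}$, we deduce that $\sum_ip_iu_i^2\le\rho$, and hence $|u_i|\le1$. It follows that
$$\|\bar x-x\|+\|\bar s-s\|=O(\sqrt\rho).\tag{16}$$

*Step 2: the chord.* Put $G_i=2\big(\rho(w,w^+)-r_i(\bar z,\bar z^+)\big)$ for $0\le i\le n$, and $G'=(G_1,\dots,G_n)$. By (7), the residuals at the midpoint of $[\bar z,\bar z^+]$ differ from their mean by $-G/4$. That mean is $O(\rho)$, because the midpoint's target lies between $w_t$ and $w_{t+\ell}$. So Lemma 3.3 and (1) give $\|G\|=O(\eta\rho)$.

Let $\bar\xi=\bar x^+-(1-\alpha)\bar x$ and $\bar\sigma=\bar s^+-(1-\alpha)\bar s$. From the definition of $G$ and (15),
$$\bar s\bar\xi+\bar x\bar\sigma=\gamma\mathbf e-G',\qquad\bar\xi\bar\sigma=(1-\alpha)G',\qquad|\bar x^+-\bar x|_M^2=\frac{\alpha^2\|v\|^2}N-G_0 .\tag{17}$$
The last quantity is $O(\eta\rho)$, because $\alpha^2\|v\|^2/N\le\alpha\gamma$. The numbers $e^{-u_i}\bar\xi_i$ and $e^{u_i}\bar\sigma_i$ have sum $O(\eta\sqrt\rho)$ and product $O(\eta\rho)$. Hence
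$$\|\bar\xi\|_\infty+\|\bar\sigma\|_\infty=O(\sqrt{\eta\rho}).\tag{18}$$

*Step 3: the predictor.* Let $\xi=x^+-(1-\alpha)x$ and $\sigma=s^+-(1-\alpha)s$. By (4),
$$s\xi+x\sigma=\gamma\mathbf e+(2-\chi)\alpha f.\tag{19}$$
Both $\sigma-M\xi$ and $\bar\sigma-M\bar\xi$ equal $\alpha q$. Thus $\xi'=\xi-\bar\xi$ and $\sigma'=\sigma-\bar\sigma$ satisfy $\sigma'=M\xi'$ and
$$x(\xi'+\sigma')=G'+(2-\chi)\alpha f+(\bar s-s)\bar\xi+(\bar x-x)\bar\sigma .$$
By (16) and (18), the right-hand side has norm $O(\sqrt\eta\,\rho)$. Monotonicity gives
$$\|\xi'\|^2+\|\sigma'\|^2\le\|\xi'+\sigma'\|^2=O(\eta\rho).$$
Expanding $\xi\sigma=(\bar\xi+\xi')(\bar\sigma+\sigma')$ and using (17) and (18), we get $\|\xi\sigma\|=O(\eta\rho)$. Moreover,
$$\alpha\Delta x=(\bar x^+-\bar x)+\xi'+\alpha(\bar x-x),$$
and each term has squared seminorm $O(\eta\rho)$. So $|\alpha\Delta x|_M^2=O(\eta\rho)$.

By (15), (19) and (5),
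$$x^+s^+-p^+=(1-\alpha)(1+\alpha-\chi\alpha)f+\xi\sigma,\qquad r_0^+-\rho^+=(1-\chi\alpha)(r_0-\rho)+O(\eta\rho).$$
Both scalar coefficients lie in $[0,1]$. Therefore $\|r^+-\rho^+\mathbf e\|\le(\frac13+O(\eta))\rho^+$. For small $\eta$, inequality (2) gives $\Psi(z^+)\le\omega_*(1/2)<\tau$. This contradicts the maximality of $\alpha_p$. ∎

**Theorem 4.6.** *Let $\mu^*(w)=v_0^2/(v_0-\|v\|^2)$. Under the assumptions of Theorem 4.4, both the UTD IPA and the AC IPA satisfy*
$$I(\varepsilon)=O\Big((\sqrt n+T)\,K_T^*(\varepsilon)+\ln\frac{\mu^*(w^{(0)})}{\varepsilon}\Big).$$

*Proof.* All predictor steps except the last correspond to subintervals of $[t(w^{(0)}),t_\varepsilon]$ with disjoint interiors. On the ray, $\mu^*=e^{-2t}$, so this interval has length at most $\frac12\ln(\mu^*(w^{(0)})/\varepsilon)$. This bounds the number of steps with $\ell\ge\eta$. The other steps have $W\ge\eta^2$ by Lemma 4.5, and they are counted by Lemma 4.2 and (14). ∎

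**Remark 4.1.** The bound of [7] is $O(\sqrt n\ln(\mu^*(w^{(0)})/\varepsilon))$. If some strategy solves the instance in $O(1)$ steps, even in a neighbourhood of radius $\sqrt n$, then Theorem 4.6 replaces this product by the sum of its two factors.

## 5 Sharpness of the factor $\sqrt n$

The construction uses a central path whose tangent lines at the start and at the solution intersect. With suitable targets, the two tangent segments form an admissible path. We then add constraints which bend the central path $\Omega(\sqrt n)$ times and do not affect these segments.

**Theorem 5.1.** *For arbitrarily large $n$, there is an LCP with a skew-symmetric matrix, and a starting point on its central path, such that for all $0<\varepsilon\le v_0^{(0)}/2$,*
$$K_\tau^*(\varepsilon)\le2,\qquad K^{\rm gr}(\varepsilon)=\Omega(\sqrt n),\qquad I(\varepsilon)=\Omega(\sqrt n).$$

*Proof. Step 1: the problem.* For $l=1,2,3$, put $\kappa_l=l/4$ and $U_l=(1+\kappa_l)^2/(1-\kappa_l)>2$. Let $R$ be a large multiple of $4$. For $y\in\mathbb R^4$, define
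$$L_1(y)=y_1-2y_2+y_3,\qquad L_2(y)=y_2-2y_3+y_4,\qquad f_j=\sqrt R\,(L_1-\theta_jL_2).$$
The integer $1\le m\le\sqrt R$ and the numbers $\theta_1,\dots,\theta_m$, which lie in a fixed bounded interval, are chosen in Step 4. Consider the LP problem
$$\begin{aligned}\min\quad&R\sum_{l=1}^4y_l+2\sum_{j=1}^mu_j\\ \text{s.t.}\quad&y_l\ge0&&(R\text{ copies},\ l\le4),\\&U_l-y_l\ge0&&(\kappa_lR\text{ copies},\ l\le3),\\&u_j\pm f_j(y)\ge0&&(j\le m).\end{aligned}$$
It has $n=\frac{11}2R+2m$ constraints. Let $x$ be the vector of slacks and $s$ the vector of multipliers. Choose $4+m$ linearly independent constraints, and exchange $x_i$ and $s_i$ for all the others. The optimality conditions then take the form (LCP) with a skew-symmetric matrix. The exchange does not alter the residuals, so we keep the original notation.

*Step 2: two segments suffice.* We define primal-dual points $P_\mu=(x^\mu,s^\mu)$ for $\mu=2,1,0$. Set $y_4=u_j=\mu$, and give multiplier $1$ to the constraints $y_4\ge0$ and $u_j\pm f_j\ge0$. For $l\le3$, give multiplier $1+\kappa_l\lambda_l$ to each copy of $y_l\ge0$, and $\lambda_l$ to each copy of $U_l-y_l\ge0$, where
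$$(y_l,\lambda_l)=\Big(1+\kappa_l,\frac{1-\kappa_l}{\kappa_l(1+\kappa_l)}\Big),\qquad\Big(1,\frac1{U_l}\Big),\qquad(0,0)$$
for $\mu=2,1,0$, respectively.

At each of these points, $y_1,\dots,y_4$ is an arithmetic progression, so all $f_j$ vanish. The points are feasible, and substitution gives (superscripts are labels here)
$$x^2s^2=2\mathbf e,\qquad x^2s^1+x^1s^2=3\mathbf e,\qquad x^1s^0+x^0s^1=\mathbf e,\qquad x^0s^0=0.$$
The entries of $p=x^1s^1$ are $1+\kappa_l/U_l$, $1-1/U_l$ and $1$. They exceed $\frac12$, and their sum is $n$.

We start at $P_2$, with $w^{(0)}=(2N,0)$. Extend $P_\mu$ linearly to $[1,2]$ and to $[0,1]$, and put $a=\min\{\mu,2-\mu\}$. The identities above show that $xs=\mu\mathbf e+a^2(p-\mathbf e)$ at $P_\mu$. Choose the targets
$$v_0=N\mu,\qquad v=a\sqrt{p-\mathbf e/2},$$
which are affine on both segments. Then $r_0=\mu$ and $r_1=\dots=r_n=\mu-a^2/2$. For $\mu>0$, the ratio $k=r_0/r_1$ lies in $[1,2]$, and
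$$\Psi=N\ln\Big(1+\frac{k-1}N\Big)-\ln k\le\psi(k)\le1-\ln2<\tau.$$
The second segment ends at the solution $P_0$. Hence $K_\tau^*(\varepsilon)\le2$ for every $\varepsilon>0$.

*Step 3: the location of greedy paths.* A greedy $\tau$-path has $v=0$ and $\mu:=\rho\le2$, and it passes through all $\mu\in[1,2]$. By (1), its points satisfy $x_is_i\le6$ and $\|xs-\mu\mathbf e\|=O(1)$. Let $\pi_l$ and $\pi_l'$ be the mean products over the copies of the lower and the upper bound on $y_l$. Both are $\mu+O(R^{-1/2})$.

The dual constraint of $u_j$ says that its two multipliers have sum $2$. Thus the dual constraint of $y_l$, divided by $R$, gives
$$\frac{\pi_l}{y_l}-\frac{\kappa_l\pi_l'}{U_l-y_l}=1+O\Big(\frac m{\sqrt R}\Big),$$
where the second term on the left is absent for $l=4$. The left-hand side is strictly decreasing in $y_l$, so the root depends continuously on the coefficients and on the right-hand side. Hence $y-Y(\mu)\to0$ as $m/\sqrt R\to0$, uniformly over such points with $\mu\in[1,2]$. Here $Y_4(\mu)=\mu$ and, for $l\le3$,
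$$Y_l(\mu)=\tfrac12\Big(U_l+(1+\kappa_l)\mu-\sqrt{(U_l+(1+\kappa_l)\mu)^2-4U_l\mu}\Big).$$

The polynomial under the root has two simple non-real zeros of modulus $(1+\kappa_l)/(1-\kappa_l)$. So $Y_1,Y_2,Y_3$ are analytic on $\mathbb R$, and their Taylor series at $0$ have radii of convergence $5/3$, $3$ and $7$. The radii for $L_1(Y)$ and $L_2(Y)$ are therefore $5/3$ and $3$. In particular, these two functions are linearly independent.

By analyticity, there are $c_0>0$ and $[\mu_1,\mu_2]\subset[1,2]$ such that $|L_2(Y)|\ge2c_0$ on this interval and $L_1(Y)/L_2(Y)$ has different values at its endpoints. Fix $\theta'<\theta''$ strictly between these values. None of these choices depends on $R$ or $m$.

*Step 4: counting segments.* For a small constant $c_1>0$, put
$$m=\lfloor c_1\sqrt R\rfloor,\qquad h=\frac{\theta''-\theta'}{m+1},\qquad\theta_j=\theta'+jh\quad(0\le j\le m+1).$$
Consider a part of the greedy path on which $\mu$ passes from $\mu_2$ to $\mu_1$ within $[\mu_1,\mu_2]$. If $c_1$ is small, Step 3 shows that $|L_2(y)|\ge c_0$ on this part, and that $L_1(y)/L_2(y)$ takes all the values $\theta_0,\dots,\theta_{m+1}$ there.

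Suppose that one segment of this part contains points with the values $\theta_{j-1}$ and $\theta_{j+1}$. At these points $f_j$ has opposite signs, and $u_j\ge|f_j|\ge c_0h\sqrt R$. By linearity, $u_j\ge c_0h\sqrt R$ also at the intermediate point where $f_j=0$. At that point, the two products belonging to $u_j$ have sum $2u_j\le12$. Thus
$$\frac{c_0(\theta''-\theta')}{2c_1}\le c_0h\sqrt R\le6,$$
which is false for small $c_1$.

So each segment attains at most two of the values $\theta_j$. Hence $K^{\rm gr}(\varepsilon)\ge m/2=\Omega(\sqrt n)$, and Lemma 2.1 gives the bound on $I(\varepsilon)$. ∎

## 6 Lower bounds for arbitrary strategies

Lemma 4.1 and Corollary 4.3 do not require the path to start on the ray. In this section we take $b=0$, so that $t(w)=-\frac12\ln v_0$ and $z_t$ describes the central path.

We use the following theorem from [1]. For every $\gamma\in(0,1)$ and $k\ge2$, there are a strictly feasible primal-dual LP pair with $n=O(k)$ variables and numbers $\mu'>\mu''>0$ with this property. Every polygonal curve of strictly feasible points in $\{xs\ge\gamma\,(x^\top s/n)\,\mathbf e\}$ which joins $x^\top s\ge n\mu'$ to $x^\top s\le n\mu''$ has at least $2^{k-1}$ segments.

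**Theorem 6.1.** *Take these problems with $\gamma=1/9$. For every $T>0$, every $T$-path from a point with $v_0\ge N\mu'$ to a point with $v_0\le N\mu''$ has $\Omega(2^k/(\sqrt n+T))$ segments. Hence no PTS method whose straight steps stay in a neighbourhood of polynomial radius is strongly polynomial.*

*Proof.* Let the path have $K$ segments. By Corollary 4.3, the central points with parameters $\mu'$ and $\mu''$ are joined by a $\tau$-path with $v=0$ and $O((\sqrt n+T)K)$ segments. By (1), this path satisfies $xs\ge\frac19(x^\top s/n)\mathbf e$. So it has at least $2^{k-1}$ segments. ∎

Monteiro and Wright [13] showed that methods which behave asymptotically like first-order affine scaling need strict complementarity for superlinear convergence. In the PTS, no assumption on the directions is necessary.

**Theorem 6.2.** *Suppose that (LCP) has no strictly complementary solution. For every $T>0$, there is $\kappa=\kappa(M,q,T)>0$ such that every segment $[z,z']\subset\mathcal N_\Psi(T)$ with $v_0\le1$ satisfies $v_0'\ge\kappa v_0$.*

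*Proof.* The solution set is convex, so there is an index $j$ with $x_j=s_j=0$ at all solutions. By [12], the distance from a feasible point to the solution set is at most a data-dependent multiple of $x^\top s+\sqrt{x^\top s}$. Hence $x_j,s_j\le C\sqrt\rho$ at $z_t$ for all $t\ge0$, where $C=C(M,q)$. This gives $\cosh d_j(z_{t_1},z_{t_2})\le C^2$ for $t_2\ge t_1\ge0$.

For two centres, (6) reads $\sum_i\cosh d_i=N\cosh d$. So $d_i\le d+\ln(2N)$ for all $i$. Consequently,
$$E(t_1,t_2)\ge t_2-t_1-C',\qquad C'=C'(M,q).$$
If $t(w')-t(w)>2$, apply Lemma 4.1 to $t_1=t(w)+1$ and $t_2=t(w')-1$. In either case,
$$\tfrac12\ln(v_0/v_0')=t(w')-t(w)\le2+C'+45(T+N).\qquad∎$$

## 7 Conclusion

The largest factor that steering in the parabolic target space can save over the greedy strategy has order $\sqrt n$, and this order is attained already for LP. Steering removes neither the exponential lower bound for path-following nor the need for strict complementarity.

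Our results concern straight steps, and do not cover curved predictors such as the parabolic search of [15]. The two-segment path of Theorem 5.1 was built from the known solution. It remains open whether an efficient steering rule can realize such gains, and how far the additive logarithmic term in Theorem 4.6 can be reduced for the AC IPA.
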